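\documentclass[pre,aps,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Th}{T_c^{\mathrm{hard}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{First-Order Transitions and the Limits of Linear Stability for Principal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The annealing of a Gaussian mixture with a minimum spanning tree prior starts from a state in which all centres coincide. Bonnaire, Decelle and Aghanim computed the temperature $T_c$ at which this state becomes linearly unstable. For $K\geq3$ components with equal weights and a common variance, we determine how far above $T_c$ it can cease to be the global optimum. For a dimensionless coupling $g\leq1$, the worst ratio of the two temperatures over all datasets in all dimensions is $\min\{K,[g\ln(e+1/g)]^{-1/3}\}$, up to absolute constants. Two clusters on a line attain this order. We also show that, for $g>0$, the bifurcation at $T_c$ is continuous for every dataset exactly when the prior reduces $T_c$ to at most a fraction $2\cos(\pi/K)/[1+2\cos(\pi/K)]$ of its unregularised value, which tends to $2/3$. Finally, for $K\geq20$ and $g$ above a large absolute constant, the linear threshold is exact: above $T_c$, the Expectation-Maximisation algorithm collapses from every initialisation.
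\end{abstract}

\maketitle

\section{Introduction}

When an inference problem is read as a statistical mechanics model, its critical temperatures are usually found by linearising around a symmetric state. The computation says when this state stops being a local optimum. It does not say whether a better state has already appeared elsewhere, as happens at the first-order transition of the mean-field Potts model \cite{Wu}. Between the two temperatures, the output of a local algorithm depends on where it starts.

For Gaussian mixtures fitted by an annealed Expectation-Maximisation (EM) algorithm, the linear threshold $\Th$ is the largest eigenvalue of the data covariance \cite{Rose}. Analogous thresholds are known when the centres are coupled, as in the elastic net \cite{Durbin} and in stochastic self-organising maps \cite{Graepel}. Coupling them through their minimum spanning tree gives a principal graph \cite{Mao,BDA2}. Bonnaire, Decelle and Aghanim \cite{BDA} annealed this model and derived its threshold $T_c^{\mathrm{graph}}$, written $T_c$ below. All these criteria are local. Subcritical bifurcations are known to occur in soft clustering without a graph \cite{Parker}. For mean-field particle systems, the comparison between the linear and the true transition has been studied through resonances between Fourier modes \cite{Chayes,Carrillo} and through sharp entropy inequalities \cite{Mun}. We borrow both ideas. We know of no earlier bound on the gap for principal graphs, where the dataset is arbitrary and the tree changes with the centres.

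Our aim is to find how far the threshold of Ref.~\cite{BDA} can be turned into a global statement. We keep its model, with $K\geq3$ equal weights and an imposed common variance. Let $T_*$ be the temperature below which the collapsed state is no longer a global optimum, and measure the effect of the prior by $r=T_c/\Th$. We obtain: i) the worst value of $T_*/T_c$, up to absolute constants, for every $K$ and every strength of the prior; ii) the exact value $r_K$ of $r$, tending to $2/3$, above which some dataset has a discontinuous bifurcation; iii) for $K\geq20$, the bound $T_*/T_c\leq(1-r)^{-1/2}$, and the equality $T_*=T_c$ when $r\leq10^{-5}$. None of the bounds depends on the dimension or on the number of datapoints.

Section~\ref{sec:model} sets out the model and recalls the linear threshold. Section~\ref{sec:weak} constructs datasets with an early transition and proves that they are the worst ones up to a constant factor. Section~\ref{sec:tri} locates the tricritical point $r_K$. Section~\ref{sec:strong} shows that a strong prior removes all competing fixed points.

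\section{Graph-regularised mixtures and linear stability}\label{sec:model}

Let $x_1,\dots,x_N\in\mathbb{R}^D$ be centred and not all zero. Let $C$ be their covariance matrix and $\Th$ its largest eigenvalue. For a spanning tree $A$ on $\{1,\dots,K\}$, with Laplacian $L_A$, put $S_A(\mu)=\sum_{\{j,k\}\in A}|\mu_j-\mu_k|^2$. At temperature $\sigma^2$, the log-posterior of the centres $\mu=(\mu_1,\dots,\mu_K)$ is, up to a constant,
\begin{equation}\label{eq:post}
\mathcal{L}(\mu)=\sum_{i=1}^N\ln\Big[\frac1K\sum_{k=1}^Ke^{-|x_i-\mu_k|^2/2\sigma^2}\Big]-\lambda_\mu\min_AS_A(\mu),\qquad\lambda_\mu\geq0 .
\end{equation}
An EM step \cite{BDA,BDA2} computes a minimising tree $A$ and the responsibilities $p_{ik}\propto e^{-|x_i-\mu_k|^2/2\sigma^2}$, normalised over $k$. The new centres $\mu'$ then solve
\begin{equation}\label{eq:EM}
\sum_ip_{ik}(x_i-\mu'_k)=2\lambda_\mu\sigma^2(L_A\mu')_k .
\end{equation}
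We call $\mu=0$ the collapsed state.

The spectral gap of a chain with $K\geq3$ nodes is $\ell=4\sin^2(\pi/2K)$, and $9\leq K^2\ell\leq\pi^2$. We use the dimensionless quantities
\[
g=\frac{2\lambda_\mu K\ell\,\Th}{N},\qquad v=\frac{\Th}{\sigma^2},\qquad\kappa=\frac gv .
\]
The coupling $g$ stays fixed during the annealing. In the proofs, lengths are measured in units of $\sigma$, so that the largest eigenvalue of $C$ is $v$. We write $\E$ for the average over a datapoint $x$, and $\av{\cdot}$ and $\Var$ for the mean and variance over the index $k$. With
\[
\theta_k=x\cdot\mu_k,\qquad q_k=\tfrac12|\mu_k|^2,\qquad h_k=\frac{e^{\theta_k-q_k}}{\av{e^{\theta-q}}},\qquad\En_A=\frac{S_A}{K\ell},
\]
the responsibilities are $h_k/K$, and $[\mathcal L(\mu)-\mathcal L(0)]/N$ equals
\begin{equation}\label{eq:Psi}
\Psi(\mu)=\max_A\Psi_A(\mu),\qquad\Psi_A(\mu)=\E\ln\av{e^{\theta-q}}-\frac\kappa2\En_A(\mu).
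\end{equation}

For the chain $1-2-\dots-K$, the form $\En_A$ is diagonal in the basis $e_0=1$, $e_n(k)=\sqrt2\cos[\pi n(k-\frac12)/K]$, $1\leq n<K$, which is orthonormal for $\av{\cdot}$. Its eigenvalues are $\nu_n=4\sin^2(\pi n/2K)/\ell$. In particular,
\begin{equation}\label{eq:modes}
\nu_1=1,\qquad\nu_2=2+2\cos(\pi/K)\in[3,4],\qquad e_1^2=1+e_2/\sqrt2 .
\end{equation}

Two classical facts deal with the other trees. First, for $\phi\in\mathbb{R}^K$, the sum $S_A(\phi)$ is smallest for the chain that visits the values of $\phi$ in order. Indeed, some edge crosses each gap between consecutive values, and the square of a sum of gaps is at least the sum of their squares. If the values are distinct, this chain is the only minimiser. As the values of $e_1$ are distinct, it follows that
\begin{equation}\label{eq:poinc}
\Var\phi\leq\En_A(\phi),
\end{equation}
with strict inequality for non-constant $\phi$ when $A$ is not a chain (see Ref.~\cite{Fiedler}). Second, the Cauchy--Schwarz inequality along a path gives
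\begin{equation}\label{eq:osc}
\max_{j,k}|\phi_j-\phi_k|^2\leq(K-1)S_A(\phi)\leq\pi^2\En_A(\phi).
\end{equation}
Both inequalities also hold for vector-valued $\phi$.

The quadratic part of $\Psi_A$ at the origin is
\begin{equation}\label{eq:quad}
\tfrac12\big[\E\Var\theta-\av{|\mu|^2}-\kappa\En_A(\mu)\big].
\end{equation}
By Eq.~\eqref{eq:poinc}, it is negative definite for all trees if $v<1+\kappa$. If $v>1+\kappa$, it is positive for the chain and $\mu=\xi e_1$, where $\xi$ is a leading eigenvector of $C$. The linear threshold is therefore
\begin{equation}\label{eq:Tc}
T_c=r\,\Th,\qquad r=\frac1{1+\kappa_c},\qquad\kappa_c(1+\kappa_c)=g,\quad\kappa_c\geq0 .
\end{equation}
This is the threshold of Ref.~\cite{BDA} for a chain, which is both the least stable tree and the minimum spanning tree of aligned centres.

Substituting $\mu=\sigma^2\eta$ in Eq.~\eqref{eq:post} shows that $\mathcal L(\mu)-\mathcal L(0)$ decreases with $\sigma^2$ at fixed $\eta$. Hence there is a temperature $T_*\geq T_c$ such that the collapsed state is a global maximiser exactly when $\sigma^2\geq T_*$. If $T_*>T_c$, the collapsed state is still non-degenerate and stable at $T_*$. The global maximiser then jumps, and the transition is of first order.

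\section{Early transitions at weak coupling}\label{sec:weak}

Let $R(K,g)$ be the supremum of $T_*/T_c$ over all $N$, all $D$ and all datasets, with $\lambda_\mu$ chosen so that the coupling is $g$.

\begin{theorem}\label{thm:gap}
Let $K\geq3$ and $0\leq g\leq1$. Put $G=[g\ln(e+1/g)]^{1/3}$, with $G=0$ for $g=0$. Then
\[
\frac1{60}\min\Big\{K,\frac1G\Big\}\leq R(K,g)\leq64\min\Big\{K,\frac1G\Big\}.
\]
The lower bound holds already for a dataset on the line taking two values. For $g\geq1$ we have $1\leq R(K,g)\leq\pi$.
\end{theorem}

At a fixed positive value of $\lambda_\mu\Th/N$, the coupling is of order $1/K$. The worst ratio then grows like $(K/\ln K)^{1/3}$ as nodes are added. Without a prior it is of order $K$. In particular, the condition $\sigma^2>\Th$, which Sect.~III of Ref.~\cite{BDA} associates with a concave likelihood, does not imply concavity.

\begin{proof}
For $g\leq1$ put $M=\max\{1/K,G\}$, and note that $\Th/2\leq T_c\leq\Th$.

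\emph{The construction.} The tree sends a thin arm towards a small, distant cluster. If $60M>1$, the lower bound follows from $T_*\geq T_c$. Otherwise, take
\[
v=60M,\qquad j=\lfloor Kv/30\rfloor,\qquad s=\frac jK\in\Big[\frac v{60},\frac v{30}\Big],\qquad n=\Big\lceil\frac{4\ln(1/s)}v\Big\rceil,\qquad a^2=nv .
\]
Since $v\leq1$, we have $n\geq4$ and $4\ln(1/s)\leq a^2\leq\frac92\ln(1/s)$. Place one datapoint at $a$ and $n$ datapoints at $-a/n$. This dataset is centred and has variance $v$.

Along a chain, put the first $j$ centres at $a$, go down to $0$ in $j$ equal steps, and leave the remaining centres at $0$. At $x=a$,
\[
\ln\av{e^{\theta-q}}\geq\ln s+a^2/2\geq a^2/4,
\]
so this point contributes at least $nv/[4(n+1)]\geq v/5$ to $\Psi$. At the other points the same logarithm is at least $\ln(1-2s)\geq-3s\geq-v/10$. The chain has $S_A=a^2/j$, so its penalty is at most $\kappa a^2/(18s)\leq\kappa\ln(1/s)/(4s)$. Hence
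\[
\Psi\geq\frac v{10}-\frac{15g}{v^2}\ln\frac{60}v .
\]
This is positive for $g=0$. For $g>0$, we have $v\geq60g^{1/3}$, so $150g\ln(60/v)\leq50G^3<v^3$, and it is again positive. Thus $T_*>\Th/v\geq T_c/(60M)$.

\emph{A pointwise inequality.} For the upper bound we must control all trees in all dimensions. Let $0<s\leq1$ and $q\geq0$. Put $c=e^{-q}$, $W=\ln(e/s)+q$ and $B(h,c)=h\ln(h/c)-h+c$. We claim that, for all $h>0$ and all real $\theta$,
\begin{equation}\label{eq:point}
(h-c)\theta-B(h,c)\leq\Big(\frac32h+\frac1s\Big)\frac{\theta^2}W .
\end{equation}
Let $h_0=\sqrt{c/s}=s^{-1}e^{(1-W)/2}\geq c$. If $h\leq h_0$, then $B\geq(h-c)^2/(2h_0)$, because $\partial_h^2B=1/h$. The left side is then at most $h_0\theta^2/2\leq\theta^2/(sW)$. If $h>h_0$, put $z=1-c/h\in(0,1)$. Then
\[
W\leq1+2\ln\frac hc=1+2\sum_{n\geq1}\frac{z^n}n,\qquad B=hz^2\sum_{n\geq0}\frac{z^n}{n+2}\geq\frac{hz^2W}6,
\]
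by comparing the two series term by term. The left side is at most $h(z\theta-z^2W/6)\leq3h\theta^2/(2W)$, which proves the claim.

\emph{Summation over the tree.} Fix a dataset, centres $\mu$, a tree $A$ and an integer $1\leq j\leq K$, and let $s=j/K$. We have $\ln\av{e^{\theta-q}}=\av{h(\theta-q-\ln h)}$, $\av h=1$ and $\E\theta_k=0$. Therefore
\[
\Psi_A=\E\av{(h-c)\theta-B(h,c)}-\av{1-c}-\frac\kappa2\En_A(\mu).
\]
Put $y_k=\mu_k/\sqrt{W_k}$ and $f_k=x\cdot y_k$. Choose a connected set of $j$ nodes containing a maximiser of $|f|$. At one of these nodes $f^2\leq\av{f^2}/s$, and it is at most $j-1$ edges away from the maximiser. Thus $\max f^2\leq2\av{f^2}/s+2(j-1)S_A(f)$, and Eq.~\eqref{eq:point} gives
\[
\av{(h-c)\theta-B}\leq\frac32\max f^2+\frac{\av{f^2}}s\leq\frac4s\av{f^2}+3(j-1)S_A(f).
\]
Now $\E f_k^2\leq v|y_k|^2\leq2vq_k/(1+q_k)\leq2v(1-c_k)$. The Jacobian of the map $\mu_k\mapsto y_k$ is symmetric, with eigenvalues $W_k^{-1/2}$ and $\ln(e/s)W_k^{-3/2}$. Both are at most $[\ln(e/s)]^{-1/2}$, so $\E S_A(f)\leq vS_A(\mu)/\ln(e/s)$. We obtain
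\begin{equation}\label{eq:master}
\Psi_A\leq\Big(\frac{8v}s-1\Big)\av{1-c}+\Big(\frac{3\pi^2v(j-1)}{K\ln(e/s)}-\frac\kappa2\Big)\En_A(\mu).
\end{equation}

\emph{Choice of the scale.} Let $g\leq1$. From $g\leq4/(e+1/g)$ and $\ln w\leq\sqrt w$ we get $G\leq2(e+1/g)^{-1/6}$. Take $v=M/32\leq1/16$ and $j=\lceil8Kv\rceil$. The first bracket in Eq.~\eqref{eq:master} is non-positive, and so is the second if $j=1$. If $j>1$, then $M=G$, $j-1\leq8Kv$ and $s\leq16v=G/2$, so that $\ln(e/s)\geq\frac16\ln(e+1/g)$. The second bracket is then non-positive as soon as $288\pi^2v^3\leq G^3$, which holds. Hence $\Psi\leq0$ everywhere, and $T_*\leq32\,\Th/M\leq64\,T_c/M$.

Finally, let $g\geq1$. Hoeffding's lemma \cite{Hoeffding} states that a centred random variable with range of length $d$ has an exponential moment at most $e^{d^2/8}$. Apply it to $\theta$ under the weights proportional to $e^{-q_k}$. With Eq.~\eqref{eq:osc}, this gives $\Psi_A\leq(\pi^2v/8-\kappa/2)\En_A(\mu)$. Thus $T_*\leq\pi\Th/(2\sqrt g)$, whereas $T_c\geq\Th/(2\sqrt g)$ by Eq.~\eqref{eq:Tc}.
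\end{proof}

\section{The tricritical point}\label{sec:tri}

An annealing that follows the collapsed state leaves it only at $T_c$. We call the bifurcation there \emph{continuous} if, for $\sigma^2$ slightly below $T_c$, there are local maximisers that tend to the collapsed state as $\sigma^2\uparrow T_c$. The strength of the prior needed to guarantee this can be found exactly.

\begin{theorem}\label{thm:tri}
Let $K\geq3$, $g>0$ and
\[
r_K=\frac{2\cos(\pi/K)}{1+2\cos(\pi/K)} .
\]
(i) If $r\leq r_K$, then for every dataset in every dimension the collapsed state is a strict local maximiser at $T_c$, and the bifurcation is continuous.

(ii) If $r>r_K$, there is a dataset on the line, taking two values, for which $T_*>T_c$. For this dataset, a fixed neighbourhood of the collapsed state contains no local maximiser when $\sigma^2$ is equal to or slightly below $T_c$.
\end{theorem}

The value $r_K$ increases from $1/2$ at $K=3$ to $2/3$ as $K\to\infty$, where it corresponds to $g=3/4$.

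\begin{proof}
Set $\sigma^2=T_c$, so that $v=1+\kappa$. If $A$ is not a chain, the form \eqref{eq:quad} is negative definite, by the strict case of Eq.~\eqref{eq:poinc}. After relabelling, it remains to study the chain $1-2-\dots-K$.

Write $\mu=\eta\,\xi e_1+b$ with $b=\sum_nb_ne_n$. Here $\xi$ is a unit vector in the leading eigenspace of $C$, and $b_1$ is orthogonal to that eigenspace. The form \eqref{eq:quad} becomes
\[
-\frac12|b_0|^2-\frac12\sum_{n\geq1}b_n^{\mathrm T}B_nb_n,\qquad B_n=(1+\kappa\nu_n)I-C,
\]
which is negative definite in $b$.

The higher orders come from the cumulant expansion of $\ln\av{e^{\theta-q}}$. Let $\tilde\theta=\theta-\av\theta$ and $\tilde q=q-\av q$. Since $\E x=0$, the cubic and quartic terms of $\Psi_A$ are
\[
\frac16\E\av{\tilde\theta^3}\qquad\text{and}\qquad\frac12\av{\tilde q^2}-\frac12\E\av{\tilde\theta^2\tilde q}+\frac1{24}\E\big[\av{\tilde\theta^4}-3\av{\tilde\theta^2}^2\big].
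\]
Put $y=x\cdot\xi$ and $z=\E[y^2x]$. Equation~\eqref{eq:modes} gives $\av{e_1^3}=0$ and $\av{e_1^4}=3/2$, and hence
\begin{equation}\label{eq:landau}
\Psi_A=-\frac12|b_0|^2-\frac12\sum_{n\geq1}b_n^{\mathrm T}B_nb_n+\frac{\eta^2}{2\sqrt2}\,z\cdot b_2+\frac{\eta^4}{16}\big(1-2v-\E y^4\big)+o(|b|^2+\eta^4),
\end{equation}
uniformly in $\xi$. Maximising the explicit terms over $b$ leaves $\beta\eta^4$, where
\[
16\beta=1-2v-\E y^4+z^{\mathrm T}B_2^{-1}z .
\]
Let $V=\E(y^2-v)^2$. Since $z=\E[(y^2-v)x]$, the Cauchy--Schwarz inequality in the direction of $z$ gives $|z|^2\leq vV$. Also $B_2\succeq\kappa(\nu_2-1)I$. Therefore
\begin{equation}\label{eq:beta}
16\beta\leq1-2v-v^2+V\Big[\frac{1+\kappa}{\kappa\,(1+2\cos(\pi/K))}-1\Big].
\end{equation}
The bracket is non-positive exactly when $2\kappa\cos(\pi/K)\geq1$, that is, when $r\leq r_K$.

In case (i), $16\beta\leq-2$ for every $\xi$. The explicit terms of Eq.~\eqref{eq:landau} are then a negative definite quadratic form in $(b,\eta^2)$, uniformly in $\xi$. So the origin is a strict local maximiser of $\Psi$, and $\Psi<0$ on the boundary of any small ball around it. This remains true for $\sigma^2$ close enough to $T_c$. The maximum over the ball is then attained in its interior, which proves continuity.

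In case (ii), take one point at $a=\sqrt{nv}$ and $n$ points at $-a/n$. On this dataset $x^2-v=a(1-1/n)x$. Thus Eq.~\eqref{eq:beta} is an equality, with $V=nv^2(1-1/n)^2$, and $\beta>0$ for large $n$. Then $\Psi$ takes positive values at $T_c$, so $T_*>T_c$.

Suppose now that $\mu$ is a local maximiser of $\Psi$ near the origin, with $\sigma^2\leq T_c$ close to $T_c$. It is also a local maximiser of $\Psi_A$ for every tree attaining the maximum in Eq.~\eqref{eq:Psi}. If such a tree is not a chain, strict concavity forces $\mu=0$, where all trees attain the maximum. We may therefore take $A$ to be the chain. The implicit function theorem solves $\partial_b\Psi_A=0$ for $b$ as an analytic function of $(\eta,\sigma^2)$. The reduced function of $\eta$ is even, since reversing the chain changes the sign of $\eta$. It equals
\[
\tfrac12(v-1-\kappa)\eta^2+\beta(\sigma^2)\eta^4+O(\eta^6),
\]
where $v-1-\kappa\geq0$ and $\beta(\sigma^2)$ is close to $\beta>0$. It is strictly increasing in $|\eta|$ on a fixed interval, so it has no local maximum there. This contradicts the choice of $\mu$.
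\end{proof}

\section{Global stability at strong coupling}\label{sec:strong}

Theorem~\ref{thm:tri}(i) does not exclude competing states far from the origin. We now show that a sufficiently strong prior does exclude them.

\begin{theorem}\label{thm:exact}
Let $K\geq20$ and $g>0$. For every dataset in every dimension,
\[
T_*\leq\frac{T_c}{\sqrt{1-r}} .
\]
If moreover $r\leq10^{-5}$ and $\sigma^2\geq T_c$, then the collapsed state is the only fixed point of Eq.~\eqref{eq:EM}, whatever the tree, and EM converges to it from every initialisation. In particular, $T_*=T_c$ when $r\leq10^{-5}$.
\end{theorem}

We have not optimised the constant $10^{-5}$. The proof needs an entropy inequality that loses nothing at second order and gains a quartic term. It is in the spirit of the Lebedev--Milin inequality on the circle \cite{OPS} and of the sharp logarithmic Sobolev inequalities on cycles \cite{ChenSheu,Frank}, but does not rely on them.

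\begin{lemma}\label{lem:ent}
Let $K\geq20$ and let $h\in\mathbb{R}^K$ be positive with $\av h=1$. Put $u=h-1$, $m=\av{|u|}$ and $J=\av{u\ln h}$. For every tree $A$ and every $\phi\in\mathbb{R}^K$,
\begin{equation}\label{eq:ent1}
J\geq2\av{u\phi}-\En_A(\phi).
\end{equation}
If $\kappa\geq75000$, then also
\begin{equation}\label{eq:ent2}
J\geq2\av{u\phi}-Q(\phi)+\frac{m^4}{128},\qquad Q(\phi)=\frac{\Var\phi+\kappa\En_A(\phi)}{1+\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
Relabel the nodes so that $\phi$ is monotone. Replacing $A$ by the chain can only decrease $\En_A(\phi)$, so it suffices to treat the chain. Let $\hat u_n=\av{ue_n}$, $Z=\sum_{n\geq2}\hat u_n^2/\nu_n$ and $U=\hat u_1^2+Z$. Mode by mode,
\[
\max_\phi\big[2\av{u\phi}-\En_A(\phi)\big]=U,\qquad\max_\phi\big[2\av{u\phi}-Q(\phi)\big]\leq U+Z/\kappa .
\]
We prove the two bounds
\begin{equation}\label{eq:two}
J\geq U+\frac{m^4}{64},\qquad J\geq U+\frac Z3-192\,m^4 .
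\end{equation}
The first gives Eq.~\eqref{eq:ent1}. Their convex combination, with weight $1/25000$ on the second, gives Eq.~\eqref{eq:ent2}.

Let $H_k=u_1+\dots+u_k$, so that $H_0=H_K=0$ and $|H_k|\leq Km/2$. Summation by parts in the first maximum shows that
\[
U=\frac\ell K\sum_kH_k^2\leq\frac{\pi^2m^2}4 .
\]

\emph{First bound.} We apply Wirtinger's inequality on a mesh adapted to $h$; the uniform mesh would give the discrete inequality of Ref.~\cite{Fan}. Put
\[
\epsilon=\tan^2\frac\pi{2K}\leq\frac{5}{2K^2},\qquad t=\frac{3(1+\epsilon)}{2(3-\epsilon)}\in[0.5,0.505],\qquad\alpha_k=2\arctan\big[\sqrt\epsilon\,(1+tu_k)\big].
\]
The $\alpha_k$ are positive, and $\sum_k\alpha_k\leq\pi$ by concavity of the arctangent. On consecutive intervals of lengths $\alpha_k$, let $f$ solve $f''+f=0$ with end values $H_{k-1}$ and $H_k$. As $f$ vanishes at both ends of an interval of length at most $\pi$,
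\[
0\leq2\int(f'^2-f^2)=\sum_k\Big[u_k^2\cot\frac{\alpha_k}2-(H_k+H_{k-1})^2\tan\frac{\alpha_k}2\Big].
\]
We have $\sum_k(H_k+H_{k-1})^2=4\sum_kH_k^2-\sum_ku_k^2$. Moreover,
\[
(H_k+H_{k-1})^2u_k=\tfrac43(H_k^3-H_{k-1}^3)-\tfrac13u_k^3,
\]
and the first term on the right telescopes. Since $4\epsilon=(1+\epsilon)\ell$, we arrive at
\begin{equation}\label{eq:wirt}
\Big\langle u^2\Big[\frac1{1+tu}+\epsilon\Big(1+\frac{tu}3\Big)\Big]\Big\rangle\geq(1+\epsilon)U .
\end{equation}

It remains to compare the bracket with the logarithm. The two-point Gauss rule underestimates the integral of a function with non-negative fourth derivative. For $u>-1$, it gives
\[
\frac{\ln(1+u)}u=\int_0^1\frac{dw}{1+wu}\geq\frac{1+u/2}{1+u+u^2/6}=1-\frac u2+\frac{u^2(4+u)}{12+12u+2u^2}.
\]
Our choice of $t$ cancels the linear terms in the following difference:
\begin{equation}\label{eq:diff}
(1+\epsilon)\frac{\ln(1+u)}u-\frac1{1+tu}-\epsilon\Big(1+\frac{tu}3\Big)\geq\frac{2t\,u^2\,p(u)}{(12+12u+2u^2)(1+tu)},
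\end{equation}
where
\[
p(u)=\Big(4-\frac{4\epsilon}3-6t\Big)+\Big(3+\frac{5\epsilon}3-6t\Big)u-\frac{\epsilon t}3u^2 .
\]
Using $6t=3+12\epsilon/(3-\epsilon)$, $|u|\leq K$ and $K\geq20$, we find
\[
p(u)\geq1-5.4\,\epsilon-2.4\,\epsilon K-0.17\,\epsilon K^2\geq\tfrac15 .
\]
The denominator in Eq.~\eqref{eq:diff} is positive and at most $3t(2+u)^3$. The right side is therefore at least $(1+\epsilon)u^2/[8(2+u)^3]$. Multiplying by $u^2$, averaging and using Eq.~\eqref{eq:wirt}, we get
\[
J\geq U+\frac18\Big\langle\frac{u^4}{(2+u)^3}\Big\rangle\geq U+\frac{m^4}{64}.
\]
The last step is H\"older's inequality with $\av{2+u}=2$.

\emph{Second bound.} For any real $\varphi$ and $u>-1$,
\[
u\ln(1+u)\geq\frac{u^2}{1+u/2}\geq2u\varphi-(1+u/2)\varphi^2 .
\]
Take $\varphi=\hat u_1e_1+\psi$ with $\psi=\sum_{n\geq2}\hat u_ne_n/\nu_n$. Since $\nu_2\geq3$, averaging gives $J\geq U+\frac23Z-\frac12\av{u\varphi^2}$. We have $|\hat u_1|\leq\sqrt2\,m$ and $|\hat u_2|\leq2\sqrt Z$. By Eq.~\eqref{eq:osc}, also $\max|\psi|\leq\pi\sqrt Z\leq\pi^2m/2$. Hence
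\[
\av{u\varphi^2}=\frac{\hat u_1^2\hat u_2}{\sqrt2}+\av{u\psi(2\hat u_1e_1+\psi)}\leq\Big[2\sqrt2+\pi\Big(4+\frac{\pi^2}2\Big)\Big]m^2\sqrt Z\leq32\,m^2\sqrt Z .
\]
The inequality $16m^2\sqrt Z\leq Z/3+192m^4$ completes the proof of Eq.~\eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $0<w\leq1$, apply Eq.~\eqref{eq:ent1} to $h\propto e^{w\theta}$ and $\phi=w\theta$. Here $J=w\av{u\theta}$, so
\[
\frac{d}{dw}\ln\av{e^{w\theta}}-\av\theta=\av{u\theta}\leq w\,\En_A(\theta).
\]
Integration gives $\ln\av{e^\theta}\leq\av\theta+\En_A(\theta)/2$. Since $q\geq0$, it follows that $\Psi_A\leq(v-\kappa)\En_A(\mu)/2$, which is non-positive for $v\leq\sqrt g$. Thus $T_*\leq\Th/\sqrt g=T_c/\sqrt{1-r}$.

Now let $r\leq10^{-5}$ and $\sigma^2\geq T_c$. Then $\kappa\geq75000$ and $C\preceq(1+\kappa)I$. Let $\mu$ be a fixed point for a tree $A$, and write $\En=\En_A(\mu)$. With $h$ as in Sect.~\ref{sec:model}, Eq.~\eqref{eq:EM} reads
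\[
\E[h_k(x-\mu_k)]=\frac\kappa\ell(L_A\mu)_k .
\]
Averaging over $k$ gives $\E\av{h\mu}=0$. The origin thus lies in the convex hull of the centres, and $\max_k|\mu_k|^2\leq\pi^2\En$ by Eq.~\eqref{eq:osc}. Taking the scalar product with $\mu_k$ before averaging gives
\begin{equation}\label{eq:virial}
P:=\E\av{u\theta}=\E\av{h|\mu|^2}+\kappa\En=\av{|\mu|^2}+\kappa\En+2\rho,\qquad\rho=\E\av{uq}.
\end{equation}

The term $\rho$ reflects the unequal shares of the data taken by the nodes, and we do not know its sign. We eliminate it by using $\phi=\theta-\frac32q$ in Eq.~\eqref{eq:ent2}. We have $\E J=P-\rho$ and $2\E\av{u\phi}=2P-3\rho$. As $\E x=0$ and $C\preceq(1+\kappa)I$,
\[
\E Q(\phi)=\E Q(\theta)+\tfrac94Q(q)\leq\av{|\mu|^2}+\kappa\En+\tfrac94Q(q)=P-2\rho+\tfrac94Q(q).
\]
Both $P$ and $\rho$ cancel in the average of Eq.~\eqref{eq:ent2}, leaving
\begin{equation}\label{eq:up}
\frac{\E m^4}{128}\leq\frac94Q(q)\leq\frac94\En_A(q)\leq\frac94\max_k|\mu_k|^2\,\En\leq\frac{9\pi^2}4\En^2 .
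\end{equation}
On the other hand, Eqs.~\eqref{eq:virial} and \eqref{eq:osc} give
\[
\kappa\En\leq P\leq\frac\pi2\,\E\Big[m\sqrt{\En_A(\theta)}\Big]\leq\frac\pi2\sqrt{(1+\kappa)\,\En\;\E m^2},
\]
so that $\E m^4\geq(\E m^2)^2\geq\kappa^2\En^2/9$. For $\kappa\geq75000$, this is compatible with Eq.~\eqref{eq:up} only if $\En=0$. Then $\mu=0$.

Since $g>0$, $\Psi$ tends to $-\infty$ at infinity. It therefore has a global maximiser, which is a fixed point for its minimising tree and must be the origin. Hence $T_*=T_c$.

Lastly, an EM step maximises a strictly concave lower bound on $\Psi_A$ that touches $\Psi$ at the current point. It thus increases $\Psi$, strictly unless that point is fixed, and the iterates are bounded. Given a convergent subsequence, we may assume that it uses a single tree. By continuity, the step from its limit with this tree does not increase $\Psi$. Every limit point is therefore a fixed point, and so is the origin.
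\end{proof}

The regime in which the linear threshold is always exact has a single boundary. At $\sigma^2=T_c$, rescale by $\tilde x=\sqrt r\,x$ and $\tilde\mu=\mu/\sqrt r$, so that the largest covariance eigenvalue is $1$. Then
\[
\Psi_A=\E\ln\av{e^{\tilde x\cdot\tilde\mu-r|\tilde\mu|^2/2}}-\frac{1-r}2\En_A(\tilde\mu)
\]
is convex in $r$. The values of $r$ for which it is non-positive for all normalised datasets, centres and trees form an interval, closed in $(0,1]$. By Theorems~\ref{thm:tri} and \ref{thm:exact}, for each $K\geq20$ there is thus a number $r_K^*\in[10^{-5},r_K]$ such that $T_*=T_c$ for every dataset if and only if $r\leq r_K^*$.

\section{Conclusions}

We have measured what the linear threshold says about the first transition of an annealed principal graph with equal weights and a common variance. At weak coupling, a small distant cluster can pull an arm out of the collapsed tree well above $T_c$. The ratio of the two temperatures can reach the order $\min\{K,[g\ln(e+1/g)]^{-1/3}\}$, and neither branching nor a higher dimension increases it by more than a constant factor. A guarantee of global optimality that uses the data only through their covariance must give up this factor. The bifurcation at $T_c$ is continuous for all datasets exactly when $r\leq r_K$, for any non-zero prior. For $K\geq20$ and a much stronger prior, the threshold of Ref.~\cite{BDA} becomes a criterion for the global convergence of EM.

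We have not determined $r_K^*$. Between $r=10^{-5}$ and $r_K$, our results give local continuity and, for $K\geq20$, the bound $T_*/T_c\leq(1-r)^{-1/2}$, but not the equality $T_*=T_c$. We conjecture that $r_K^*=r_K$.

\begin{thebibliography}{99}
\bibitem{Wu} F.~Y. Wu, \emph{The Potts model}, Rev. Mod. Phys. \textbf{54}, 235 (1982).
\bibitem{Rose} K.~Rose, E.~Gurewitz, and G.~C. Fox, \emph{Statistical mechanics and phase transitions in clustering}, Phys. Rev. Lett. \textbf{65}, 945 (1990).
\bibitem{Durbin} R.~Durbin, R.~Szeliski, and A.~Yuille, \emph{An analysis of the elastic net approach to the traveling salesman problem}, Neural Comput. \textbf{1}, 348 (1989).
\bibitem{Graepel} T.~Graepel, M.~Burger, and K.~Obermayer, \emph{Phase transitions in stochastic self-organizing maps}, Phys. Rev. E \textbf{56}, 3876 (1997).
\bibitem{Mao} Q.~Mao, L.~Wang, I.~W. Tsang, and Y.~Sun, \emph{Principal graph and structure learning based on reversed graph embedding}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{39}, 2227 (2017).
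\bibitem{BDA2} T.~Bonnaire, A.~Decelle, and N.~Aghanim, \emph{Regularization of mixture models for robust principal graph learning}, arXiv:2106.09035 (2021).
\bibitem{BDA} T.~Bonnaire, A.~Decelle, and N.~Aghanim, \emph{Cascade of phase transitions for multi-scale clustering}, arXiv:2010.07955 (2020).
\bibitem{Parker} A.~E. Parker, A.~G. Dimitrov, and T.~Gedeon, \emph{Symmetry breaking in soft clustering decoding of neural codes}, IEEE Trans. Inf. Theory \textbf{56}, 901 (2010).
\bibitem{Chayes} L.~Chayes and V.~Panferov, \emph{The McKean--Vlasov equation in finite volume}, J. Stat. Phys. \textbf{138}, 351 (2010).
\bibitem{Carrillo} J.~A. Carrillo, R.~S. Gvalani, G.~A. Pavliotis, and A.~Schlichting, \emph{Long-time behaviour and phase transitions for the McKean--Vlasov equation on the torus}, Arch. Ration. Mech. Anal. \textbf{235}, 635 (2020).
\bibitem{Mun} K.~Mun and M.~Rosenzweig, \emph{Phase transitions in Doi--Onsager, noisy transformer, and other multimodal models}, preprint (2026).
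\bibitem{Fiedler} M.~Fiedler, \emph{Algebraic connectivity of graphs}, Czechoslovak Math. J. \textbf{23}, 298 (1973).
\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
\bibitem{OPS} B.~Osgood, R.~Phillips, and P.~Sarnak, \emph{Extremals of determinants of Laplacians}, J. Funct. Anal. \textbf{80}, 148 (1988).
\bibitem{ChenSheu} G.-Y. Chen and Y.-C. Sheu, \emph{On the log-Sobolev constant for the simple random walk on the $n$-cycle: the even cases}, J. Funct. Anal. \textbf{202}, 473 (2003).
\bibitem{Frank} R.~L. Frank and P.~Ivanisvili, \emph{The sharp log Sobolev inequality on finite cycles}, arXiv:2605.29035 (2026).
\bibitem{Fan} K.~Fan, O.~Taussky, and J.~Todd, \emph{Discrete analogs of inequalities of Wirtinger}, Monatsh. Math. \textbf{59}, 73 (1955).
\end{thebibliography}

\end{document}
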